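# On stopping an independent sequence at a given distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,X_2,\dots$ be independent with a common distribution $m$ without atoms, and let $f$ be a probability density with respect to $m$, bounded or not. A single threshold, read from $X_1$, gives a nonrandomized stopping time $T$ of least mean such that $X_T$ has distribution $f\,dm$. The verification reduces to summing a geometric series. This proves Letac's theorem on minimal stopping times, with a necessary correction. The least mean is $\max(\|f\|_\infty,\,1+\|f\mathbf 1_{\{f<1\}}\|_\infty)$, which equals the published value $\|f\|_\infty$ when $\|f\|_\infty\ge2$ but can exceed it otherwise. If one independent uniform variable is allowed, the same computation gives the mean $\|f\|_\infty$ for every $f$.

*Key words and phrases.* Stopping times, rejection method, direct sampling.

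## 1. Introduction

Von Neumann's rejection method [10] obtains a random variable of prescribed distribution by inspecting independent observations until one is accepted. In 1975 Letac [7] asked how quickly this can be done when the decision to stop depends on the observations alone.

The setting is as follows. The variables $X_1,X_2,\dots$ are independent, with distribution $m$ on a measurable space $(I,\mathscr B)$. Stopping times refer to the $\sigma$-fields $\mathscr F_t=\sigma(X_1,\dots,X_t)$, $t\ge1$. Fix a measurable $f:I\to[0,\infty)$ with $\int f\,dm=1$, and write $S(f)$ for the set of almost surely finite stopping times $T$ such that $X_T$ has distribution $f\,dm$. For any stopping time $T$, define densities $f_t$ by
$$P[T=t,\ X_t\in B]=\int_B f_t\,dm\qquad(B\in\mathscr B).$$
Then $T\in S(f)$ if and only if $\sum_t f_t=f$ a.e., since integrating this identity also gives $P[T<\infty]=1$. Norms $\|\cdot\|_\infty$ are essential suprema with respect to $m$ and may be infinite.

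Letac showed that $f_t\le P[T\ge t]$, and hence that $E(T)\ge\|f\|_\infty$ on $S(f)$; see also [2, Chapter II] and [4]. His main result [7, Theorem 2] asserts that these bounds are attained: if $m$ has no atoms, some $T\in S(f)$ satisfies

**(a)** $\|f_t\|_\infty=P[T\ge t]$ for every $t$;

**(b)** $E(T)=\|f\|_\infty$, when $f$ is bounded.

Assertion (b) cannot be proved as printed, for Section 2 gives a counterexample. In Section 3 we build, for every $f$, a stopping time which satisfies (a) and has least mean in $S(f)$. It therefore satisfies (b) whenever any element of $S(f)$ does, and we determine exactly when this happens. Section 4 shows that (a) and (b) hold without exception once an auxiliary uniform variable is allowed, and deduces Theorem 3 of [7].

The construction in [7] is inductive. Each step chooses a nested family of sets in a new product space. A limit argument then shows that $T$ is finite, and a further argument identifies $E(T)$. The same recursion, run with auxiliary uniform variables, is now called greedy rejection sampling (Harsha, Jain, McAllester and Radhakrishnan [5]). Flamich and Theis [3] prove its correctness on Polish spaces and compute its mean, again by induction and passage to the limit. For bounded $f$, ordinary rejection also achieves (a) and (b) if a fresh uniform variable is supplied at each step, but it does not cover unbounded $f$.

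Our proof has no recursion and uses the absence of atoms once. It treats bounded and unbounded $f$ together, and reads the finiteness of $T$, the distribution of $X_T$ and the value of $E(T)$ from one identity.

The ingredients are known. Drawing one random level and waiting for an observation whose density exceeds it is the *direct sampling* of Walker, Laud, Zantedeschi and Damien [11], in the form described by Braun and Damien [1]. Related mixtures over level sets appear in [6] and [8]. Accepting $X_1$ when $f(X_1)\ge1$, and using rejected observations as a source of randomness, both come from [7]. Our contribution is to observe that a rejected $X_1$ can supply the level, and that the resulting rule satisfies (a) and is exactly optimal.

## 2. A lower bound

Put
$$A=\{f\ge1\},\qquad h=f-\mathbf 1_A,\qquad c=\|h\|_\infty .$$
Then $h\ge0$. Since $\int f\,dm=1$, we have $m(A)>0$ and $\int h\,dm=m(I\setminus A)$. Considering $h$ on $A$ and on its complement gives
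$$1+c=\max\bigl(\|f\|_\infty,\ 1+\|f\mathbf 1_{\{f<1\}}\|_\infty\bigr).\tag{2.1}$$
The next proof is Letac's argument for the lower bound, with the first step kept apart.

**Theorem 1.** *Every $T\in S(f)$ satisfies $E(T)\ge1+c$.*

**Proof.** The event $\{T=1\}$ has the form $\{X_1\in D\}$, so $f_1=\mathbf 1_D$. As $f_1\le f$, this forces $f_1\le\mathbf 1_A$ a.e. For $t\ge2$ the event $\{T\ge t\}$ is independent of $X_t$. Hence $\int_Bf_t\,dm\le P[T\ge t]\,m(B)$ for all $B$, that is, $f_t\le P[T\ge t]$ a.e. Therefore
$$h\le f-f_1=\sum_{t\ge2}f_t\le\sum_{t\ge2}P[T\ge t]=E(T)-1\quad\text{a.e.}\qquad\square$$

**Remark 2.1.** Let $m$ be Lebesgue measure on $[0,1]$ and $f(x)=x+\frac12$. Then $\|f\|_\infty=\frac32$, while $c=1$. Every $T\in S(f)$ thus has $E(T)\ge2$, and (b) fails.

The gap in [7] is at the start of the induction, where a lemma on measures without atoms is applied to a space with one point. The induction hypothesis there requires $f_1=\min(f,1)$, whereas $f_1$ must be an indicator, as [7, Remark 2.1] itself notes.

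## 3. A stopping time of least mean

We need one classical fact, a form of Sierpiński's theorem [9] on measures without atoms. For completeness it is proved after the theorem.

**Lemma.** *Let $Q$ be a finite measure without atoms on a measurable space $Y$, and let $\nu$ be a Borel measure on $[0,\infty)$ with the same total mass. Then some measurable $L:Y\to[0,\infty)$ carries $Q$ to $\nu$.*

**Theorem 2.** *Suppose that $m$ has no atoms. There is a $T\in S(f)$ such that*
$$\|f_t\|_\infty=P[T\ge t]\ \text{ for all }t\ge1,\qquad E(T)=1+c .$$
*This mean is the least possible in $S(f)$. It equals $\|f\|_\infty$ if and only if $f\le\|f\|_\infty-1$ a.e. on $\{f<1\}$, and in particular whenever $\|f\|_\infty\ge2$.*

**Proof.** For $y\ge0$ let $q(y)=m(h>y)$. This function is positive for $y<c$ and zero for $y\ge c$, and
$$\int_0^\infty q(y)\,dy=\int h\,dm=m(I\setminus A).$$
By the lemma, some $L:I\setminus A\to[0,\infty)$ carries the restriction of $m$ to the measure $q(y)\,dy$. Define the stopping time
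$$T=\begin{cases}1&\text{if }X_1\in A,\\ \inf\{t\ge2:\ h(X_t)>L(X_1)\}&\text{if }X_1\notin A.\end{cases}$$
Then $f_1=\mathbf 1_A$, so $\|f_1\|_\infty=1=P[T\ge1]$.

For $t\ge2$ and $0\le u\le\infty$ set
$$\Phi_t(u)=\int_0^u q(y)\,(1-q(y))^{t-2}\,dy,$$
with $0^0=1$. Given that $X_1\notin A$ and $L(X_1)=y$, the later observations are rejected independently, each with probability $1-q(y)$. Hence $P[T\ge t]=\Phi_t(c)$ and, by Fubini's theorem,
$$P[T=t,\ X_t\in B]=\int_0^\infty q(y)(1-q(y))^{t-2}\,m(B\cap\{h>y\})\,dy=\int_B\Phi_t(h)\,dm .$$
Thus
$$f_t=\Phi_t(h),\qquad P[T\ge t]=\Phi_t(c).\tag{3.1}$$
As $\Phi_t$ is continuous and nondecreasing on $[0,\infty]$, and $c=\|h\|_\infty$, it follows that $\|f_t\|_\infty=P[T\ge t]$.

Since $q>0$ on $[0,c)$, summing the geometric series gives
$$\sum_{t\ge2}\Phi_t(u)=\int_0^u1\,dy=u\qquad(0\le u\le c).\tag{3.2}$$
Taking $u=h(x)$ yields $\sum_{t\ge1}f_t=\mathbf 1_A+h=f$ a.e., so $T\in S(f)$. Taking $u=c$ yields $E(T)=\sum_{t\ge1}P[T\ge t]=1+c$. The remaining assertions follow from Theorem 1 and (2.1). $\square$

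**Proof of the lemma.** The case of zero mass is trivial, so we may assume that both masses are $1$. Fix $n\ge1$. By repeatedly splitting a set and keeping the smaller part, we see that every set of positive measure contains one of measure in $(0,1/n]$. A maximal disjoint family of sets with measure in $(0,1/n]$ therefore covers $Y$ up to a null set; it is countable because $Q$ is finite.

Choose such a family for each $n$, list all their members as $B_1,B_2,\dots$, and put $Z=\sum_j3^{-j}\mathbf 1_{B_j}$. The value of $Z$ determines every $\mathbf 1_{B_j}$, so a set $\{Z=z\}$ lies inside each $B_j$ that it meets. Its measure is thus at most $1/n$ for every $n$, and so is zero. The distribution function $F$ of $Z$ is therefore continuous, and $U=F(Z)$ is uniform on $(0,1)$. Take $L=\inf\{y\ge0:\nu([0,y])\ge U\}$, with $L=0$ on the null set $\{U=1\}$. $\square$

## 4. Two variants

The exception to (b) arises only because nothing is available to randomize the first decision.

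**Theorem 3.** *Let $m$ be arbitrary, and let $U$ be uniform on $(0,1)$ and independent of $(X_t)$. There is an almost surely finite stopping time $T$ of the $\sigma$-fields $\sigma(U,X_1,\dots,X_t)$ such that $X_T$ has distribution $f\,dm$, $\|f_t\|_\infty=P[T\ge t]$ for all $t$, and $E(T)=\|f\|_\infty$.*

**Proof.** This time let $q(y)=m(f>y)$, which has integral $1$. Let $L(U)$ have density $q$, and put $T=\inf\{t\ge1:f(X_t)>L(U)\}$. With $\Psi_t(u)=\int_0^uq(1-q)^{t-1}\,dy$, the computations (3.1) and (3.2) become
$$f_t=\Psi_t(f),\qquad P[T\ge t]=\Psi_t(\|f\|_\infty),\qquad\sum_{t\ge1}\Psi_t(u)=u\quad(0\le u\le\|f\|_\infty).$$
The conclusions follow as before. $\square$

Letac also considers the class $S_2(f)$ of those $T\in S(f)$ which are even and for which, on $\{T\ge2t\}$, the decision to stop at time $2t$ depends only on $(X_{2t-1},X_{2t})$. His result for this class [7, Theorem 3] needs no correction.

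**Corollary.** *If $m$ has no atoms, some $T\in S_2(f)$ satisfies $\|f_{2t}\|_\infty=P[T\ge2t]$ for all $t$, and $E(T)=2\|f\|_\infty$.*

**Proof.** Put $g_t=\Psi_t(f)$ and $p_t=\Psi_t(\|f\|_\infty)$. Theorem 3 shows that
$$p_1=1,\quad\|g_t\|_\infty=p_t,\quad\int g_t\,dm=p_t-p_{t+1},\quad\sum_tg_t=f,\quad\sum_tp_t=\|f\|_\infty .$$
By the lemma, some function $V$ carries $m$ to the uniform distribution on $(0,1)$. Let
$$T=\inf\{2t:\ t\ge1,\ p_tV(X_{2t-1})<g_t(X_{2t})\}.$$
Suppose that $P[T\ge2t]=p_t$, as is true for $t=1$. Independence gives $f_{2t}=g_t$ a.e., both sides vanishing if $p_t=0$. Then $P[T\ge2t+2]=p_t-\int g_t\,dm=p_{t+1}$. These identities therefore hold for all $t$, and summing them gives $T\in S_2(f)$ and $E(T)=2\sum_tp_t=2\|f\|_\infty$. $\square$
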